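# Regularized Isotonic Smoothing via a Telescoping Sum

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Classifier scores on a taxonomy can be made consistent by regularized tree isotonic regression, a non-convex problem that penalizes the gap between each node and its highest child. Punera and Ghosh showed that a dynamic program solves this problem exactly in $O(n^2\log n)$ time. Their proof combines a perturbation argument, a lemma on optimal substructure, and an exchange argument among siblings. We give a shorter proof that makes no study of optimal solutions. When the tables of the dynamic program are interpolated linearly, they satisfy one inequality at each node, and the sum of these inequalities proves optimality. The proof treats finite and infinite penalties together. It also gives a running time of $O(nk)$, where $k\le n$ is the number of distinct scores.

**Categories and Subject Descriptors**

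F.2.2 [**Analysis of Algorithms and Problem Complexity**]: Nonnumerical Algorithms and Problems

**General Terms**

Algorithms, Theory

**Keywords**

Regularized Isotonic Regression, Taxonomy, Dynamic Programming, Interpolation

## 1. INTRODUCTION

When every class of a taxonomy has its own classifier, the scores given to a document may contradict one another. For example, the document may score high for *graphics* and low for the parent class *computers*. Punera and Ghosh [8] proposed to repair such scores by moving them as little as possible to consistent ones. They considered two settings.

- **Scenario I**: Documents are filed only at leaves. The score of an internal class should then equal the highest score among its children.

- **Scenario II**: Documents may also be filed at internal classes. A class may then score above all of its children, and the excess is penalized.

Both are cases of *regularized tree isotonic regression*. The main result of [8], Theorem 2.11 there, is that a dynamic program solves this problem exactly. The program runs in $O(n^2\log n)$ time and $O(n^2)$ space on a tree with $n$ nodes.

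The main obstacle in proving this is that the program tries only values that occur in the input, while a competing solution may use any real numbers. The proof in [8] takes an optimum with the fewest distinct values, moves a connected block of equal scores, and compares the rates at which the errors and penalties change (their Lemma 2.8). It then shows that optima restrict to optima of subtrees (Lemma 2.9), and that the penalty displaces at most one child of each node (Lemma 2.10). Scenario I has its own algorithm and proof.

OUR CONTRIBUTION.
We leave the competing solution where it is, and extend the tables to the real line by joining their entries with straight segments. The tables satisfy linear inequalities by construction, and interpolation preserves them. Evaluated at any feasible solution and added over the tree, these inequalities show that the solution costs at least as much as the output.

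The proof consists of a two-line lemma and a telescoping sum, and it uses no outside result. The existence of an optimum that takes only input values is a consequence of the theorem and needs no separate argument. We first prove the theorem for a plain form of the dynamic program, which runs in $O(nk)$ time without heaps. We then check that the procedures printed in [8] implement the same recurrence, which proves their theorem as stated.

## 2. REGULARIZED ISOTONIC REGRESSION

This section states the problem, gives the algorithm, and proves it correct.

NOTATION.
Let $T$ be a tree with $n$ nodes and root $r$, and let $\mathrm{child}(v)$ be the set of children of $v$. Each node has a score $x(v)\in\mathbb R$ and a weight $w_v\in[0,\infty)$. Each internal node has a penalty $\gamma_v\in[0,\infty]$, with the convention $\infty\cdot 0=0$. Let $X=\{a_1<\dots<a_k\}$ be the set of values of $x(\cdot)$. A *table* is a function from $X$ to $\mathbb R$.

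### 2.1 Formulation

PROPERTY 2.1 (MONOTONICITY). *Scores $y:T\to\mathbb R$ are monotone if $y(u)\le y(v)$ whenever $u\in\mathrm{child}(v)$.*

The cost of monotone scores at a node $v$ is

$$\ell_v(y)=w_v\,|x(v)-y(v)|+\gamma_v\Big(y(v)-\max_{u\in\mathrm{child}(v)}y(u)\Big),\tag{1}$$

where the second term is omitted at a leaf.

PROBLEM 2.2 (REGULARIZED TREE ISOTONIC REGRESSION). *Find monotone scores $y:T\to\mathbb R$ that minimize $\mathrm{cost}(y)=\sum_{v\in T}\ell_v(y)$.*

This is Problem 2.4 of [8]. Zero penalties give ordinary isotonic regression, and infinite penalties give Scenario I.

### 2.2 Algorithm for Arbitrary Penalties

For a table $f$ and a rate $\lambda\in[0,\infty]$, define the table

$$f^\lambda(a)=\min_{b\in X,\ b\le a}\big\{f(b)+\lambda(a-b)\big\}.\tag{2}$$

Its entries are finite because $b=a$ is allowed. We have $f^\lambda(a_1)=f(a_1)$, and for $i>1$, separating the choice $b=a_i$ from the others gives

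$$f^\lambda(a_i)=\min\big\{f(a_i),\ f^\lambda(a_{i-1})+\lambda(a_i-a_{i-1})\big\}.\tag{3}$$

As in [8], we keep one table $E_v$ for each node and charge the penalty of $v$ to one of its children:

$$E_v(a)=w_v\,|x(v)-a|+\min_{c\in\mathrm{child}(v)}\Big\{E_c^{\gamma_v}(a)+\sum_{u\in\mathrm{child}(v)\setminus\{c\}}E_u^{0}(a)\Big\}.\tag{4}$$

The minimum is omitted at a leaf. Algorithm SMOOTH (Figure 1) fills these tables and then follows the minimizers down from the root.

```
Algorithm SMOOTH (T, x, w, γ)
1. for each node v, children before parents
2.     compute the table E_v by (3) and (4)
3. y*(r) = a point of X that minimizes E_r
4. for each internal node v, parents before children
5.     a = y*(v);  c = a child attaining the minimum in (4)
6.     for each child u of v
7.         λ = γ_v if u = c, and λ = 0 otherwise
8.         y*(u) = a point b attaining the minimum in (2) for f = E_u
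```

**Figure 1: The dynamic program for Problem 2.2. Ties may be broken arbitrarily.**

For the analysis, extend every table to a continuous function on $\mathbb R$ that is affine on each $[a_{i-1},a_i]$ and constant on $(-\infty,a_1]$ and on $[a_k,\infty)$. In particular, $f^\lambda$ is first computed on $X$ and then extended.

LEMMA 2.3. *For every table $f$, every $\lambda\in[0,\infty]$, and all real $t\le s$, we have $f^\lambda(s)\le f(t)+\lambda(s-t)$.*

PROOF. By (3), every piece of $f^\lambda$ has slope at most $\lambda$, and $f^\lambda\le f$ on $X$ and hence on $\mathbb R$. So $f^\lambda(s)\le f^\lambda(t)+\lambda(s-t)\le f(t)+\lambda(s-t)$. □

THEOREM 2.4. *The output $y^*$ of* SMOOTH *is an optimal solution of Problem 2.2.*

PROOF. For any scores $y$, put

$$d_v(y)=E_v(y(v))-\sum_{u\in\mathrm{child}(v)}E_u(y(u)).$$

Every node other than the root has exactly one parent, so

$$\sum_{v\in T}d_v(y)=E_r(y(r)).\tag{5}$$

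Let $y$ be any monotone scores. Fix $v$, and let $c$ be a child of $v$ with the largest value of $y$. By (4), for all $s\in X$,

$$E_v(s)\le w_v\,|x(v)-s|+E_c^{\gamma_v}(s)+\sum_{u\in\mathrm{child}(v)\setminus\{c\}}E_u^0(s),\tag{6}$$

where only the first term on the right is present if $v$ is a leaf. Since $x(v)\in X$, both sides are affine between consecutive points of $X$. As $s$ moves away from $[a_1,a_k]$, the tables stay constant and $|x(v)-s|$ grows. Hence (6) holds for every real $s$. Set $s=y(v)$, and apply Lemma 2.3 to the term of each child $u$ with $t=y(u)$. This gives

$$d_v(y)\le \ell_v(y).\tag{7}$$

The output $y^*$ is monotone, because $b\le a$ in step 8. At an internal node $v$, let $c$ now be the child chosen in step 5. The choices of the algorithm attain the minima in (4) and (2), so

$$d_v(y^*)=w_v\,|x(v)-y^*(v)|+\gamma_v\big(y^*(v)-y^*(c)\big)\ \ge\ \ell_v(y^*).\tag{8}$$

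At a leaf, $d_v(y^*)=\ell_v(y^*)$. Summing over all nodes and using (5), we obtain

$$\mathrm{cost}(y^*)\ \le\ E_r(y^*(r))\ \le\ E_r(y(r))\ \le\ \mathrm{cost}(y).$$

The outer inequalities come from (8) and (7). The middle one holds by step 3, since an extended table never falls below its smallest entry. □

COMPLEXITY. The set $X$ can be built in $O(nk)$ time by insertion into a sorted list. For each child $u$ of $v$, the tables $E_u^0$ and $E_u^{\gamma_v}$ take $O(k)$ time by (3). We evaluate (4) in the form

$$E_v(a)=w_v\,|x(v)-a|+\sum_{u\in\mathrm{child}(v)}E_u^0(a)+\min_{c\in\mathrm{child}(v)}\big\{E_c^{\gamma_v}(a)-E_c^0(a)\big\},\tag{9}$$

which takes constant time per child and entry. Steps 4–8 take $O(k)$ time per edge. The total time and space are therefore $O(nk)$, which is at most $O(n^2)$. As in [8], an arithmetic operation or comparison counts as one step.

### 2.3 The Algorithms of Punera and Ghosh

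The procedure BUILDERRORRELAX [8, Figure 4] handles finite penalties. It builds tables $\mathrm{err}_v$, with $\mathrm{err}_v(a)=w_v|x(v)-a|$ at a leaf. In our notation, it does the following for each internal node $v$ and each $a\in X$.

1. For each child $u$, it finds a point $p_u$ minimizing $\mathrm{err}_u$ over $\{b\in X: b\le a\}$. It sets $m=\max_u p_u$ (steps 10–12 and 14–15 there).

2. It finds a child $c$ and a point $b\in X\cap[m,a]$ minimizing
$$\mathrm{err}_c(b)-\mathrm{err}_c^0(b)+\gamma_v(a-b).\tag{10}$$
(Steps 13 and 17 make this comparison without the constant $\gamma_v a$, which step 19 restores.)

3. It sets $\mathrm{err}_v(a)$ to this minimum plus $w_v|x(v)-a|+\sum_u\mathrm{err}_u^0(a)$. It records the value $b$ for $c$, and $p_u$ for every other child $u$ (steps 11 and 18–21).

The procedure BUILDERRORSTRICT [8, Figure 3] does the same with $b=a$, which is the case $\gamma_v=\infty$ of this description. After either procedure, ISOTONESMOOTH minimizes $\mathrm{err}_r$ and reads off the recorded values from the root down.

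THEOREM 2.5 ([8, Theorems 2.7 and 2.11]). ISOTONESMOOTH *returns an optimal solution of Problem 2.2, after* BUILDERRORRELAX *for finite penalties and after* BUILDERRORSTRICT *for infinite ones.*

PROOF. We show by induction from the leaves that $\mathrm{err}_v=E_v$, and that the recorded values are choices allowed in SMOOTH. At a leaf the definitions agree. At an internal node, the last term of (9) is the minimum of

$$\Delta(c,b)=E_c(b)-E_c^0(a)+\gamma_v(a-b)$$

over children $c$ and points $b\le a$ of $X$. Take a child $u$ with $p_u=m$. For $b<m$ we have $\Delta(c,b)\ge\gamma_v(a-m)=\Delta(u,m)$, so restricting to $b\ge m$ does not change the minimum. For $m\le b\le a$ we have $p_c\le b\le a$, so $E_c^0(b)=E_c^0(a)$ and $\Delta(c,b)$ equals (10).

The chosen pair $(c,b)$ therefore minimizes $\Delta$ over all pairs. Thus $\mathrm{err}_v(a)=E_v(a)$, the child $c$ is allowed in step 5 of SMOOTH, and the recorded values are allowed in step 8. Theorem 2.4 now applies. □

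COMPLEXITY. Minimizing (10) is a range-minimum query in the array with entries $\min_c\{\mathrm{err}_c(b)-\mathrm{err}_c^0(b)\}-\gamma_v b$, for finite $\gamma_v$. This array does not depend on $a$, so a balanced binary tree built once per node answers each query in $O(\log n)$ time. For infinite $\gamma_v$ no query is needed. The remaining work is $O(nk)$, which recovers the bounds of $O(n^2\log n)$ time and $O(n^2)$ space given in [8].

## 3. AN EXAMPLE

A small instance shows what interpolation saves. Let the root $r$ have two leaves $p$ and $q$. In the order $(r,p,q)$, take scores $(2,1,0)$ and weights $(4,3,1)$, and let $\gamma_r=3$.

| $a$ | $E_p=E_p^3$ | $E_p^0$ | $E_q=E_q^3$ | $E_q^0$ | $E_r$ |
|---|---|---|---|---|---|
| 0 | 3 | 3 | 0 | 0 | 11 |
| 1 | 0 | 0 | 1 | 0 | 4 |
| 2 | 3 | 0 | 2 | 0 | 2 |

**Table 1: The tables computed by SMOOTH. The output is $(2,1,2)$, with cost 2.**

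If the root is fixed at a real value $s\in[1,2]$, the least possible cost is

$$4(2-s)+\min\{3(s-1),\,s\}.$$

This function is not convex. It has a breakpoint at $s=3/2$, outside $X$, where the best child to charge changes from $p$ to $q$. Its value there is $7/2$, while the extended table gives $E_r(3/2)=3$. So the extended tables are only lower bounds on the optimal costs of subtrees. Lower bounds suffice for Theorem 2.4, and the proof never has to follow the additional breakpoints.

## 4. RELATED WORK

The proof in [8] is the only earlier proof of the theorem that we know of. The problem, the tables indexed by input values, and the device of singling out one child all come from that paper.

ISOTONIC REGRESSION.
Angelov et al. [1] study weighted $L_1$ isotonic regression without penalties, and Stout [11] solves it on trees in $O(n\log n)$ time. Rote [9] gives a simple dynamic program for chains, based on convex piecewise linear cost functions. These works concern convex problems, and Section 3 shows that the penalty in (1) destroys convexity. Chakrabarti et al. [4] treat a different regularizer on trees. Benabbas et al. [3] require each node to be at least the sum of its children, and prove their algorithm correct by linear programming duality.

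DISTANCE TRANSFORMS.
Equation (3) is the forward pass of the distance transform of Felzenszwalb and Huttenlocher [5], in the version for non-uniform grids due to Storath et al. [10]. The latter use it to solve $L^1$ total variation regularization on a chain in $O(nk)$ time, and our saving of a logarithm comes from this technique. Like [8], they first prove by moving constant blocks that input values suffice. Kolmogorov et al. [7] handle non-convex node costs and pairwise penalties on trees by computing the exact piecewise linear cost functions and bounding their number of breakpoints. Our proof needs neither of these steps.

DUAL CERTIFICATES.
Bounding a sum of local costs by terms that cancel, as in (5) and (7), is the standard weak duality argument for dynamic programs and graphical models; see Werner's review [12]. Piecewise linear and piecewise polynomial dual functions have been used to build relaxations of models with continuous labels [2, 6], and the dual functions in [2] obey slope bounds like the one in Lemma 2.3. What we add is the observation that for Problem 2.2 the interpolated tables already form an exact certificate, and that this replaces the structural lemmas of [8].

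## 5. CONCLUSION AND FUTURE WORK

We proved that the dynamic program for regularized tree isotonic regression is exact by interpolating its tables and summing one inequality per node. The same argument covers strict, relaxed, and mixed constraints, and the algorithm takes $O(nk)$ time.

The proof of Theorem 2.4 also applies if $w_v|x(v)-s|$ is replaced by $h_v(|x(v)-s|)$, for any concave non-decreasing $h_v:[0,\infty)\to\mathbb R$. The right side of (6) is then concave between consecutive points of $X$, so the inequality still extends from the endpoints. This includes truncated $L_1$ losses. We leave open whether Problem 2.2 can be solved in near-linear time for arbitrary penalties.
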